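# A Short Proof of the Faraji–Baghali Khanian Additivity Criterion for the Rényi-2 Entanglement of Purification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimensions, the Rényi-2 entanglement of purification is determined by a constrained maximal output norm $\upsilon_2$ of a completely positive map. Faraji and Baghali Khanian computed $\upsilon_2(\mathcal N)$, and proved it multiplicative under tensor powers, for every completely positive $\mathcal N$ satisfying $\mathcal N^\dagger\circ\mathcal N=a\,\mathrm{id}+b\,\mathrm{Tr}[\cdot]\,I_d$ with $a,b\ge0$. We give a short proof that treats one tensor factor at a time. The input of that factor can be kept as part of the reference, discarded, or projected onto a random vector. Each choice gives a linear inequality in the same two real numbers, and the three inequalities give the sharp upper bound. The argument also proves more: $\upsilon_2(\mathcal N\otimes\Omega)=\upsilon_2(\mathcal N)\,\upsilon_2(\Omega)$ for every such $\mathcal N$ and every completely positive $\Omega$.

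## I. Introduction and Problem Statement

The entanglement of purification of Terhal, Horodecki, Leung and DiVincenzo [1] quantifies the correlations in a mixed state by the least entanglement of any of its purifications. All systems below are finite dimensional. If $\varphi_{CKA'}$ is a purification of $\rho_{CK}$, the Rényi-2 version is

$$
\mathrm{EoP}_2(C:K)_\rho:=\inf_{\Lambda}\Big(-\log\big\|(\mathrm{id}_C\otimes\Lambda)(\varphi_{CA'})\big\|_2^2\Big),
$$

where $\Lambda$ ranges over channels from $A'$ to an arbitrary system $E$. Here $\|X\|_2^2=\langle X,X\rangle$ and $\langle X,Y\rangle=\mathrm{Tr}(X^\dagger Y)$. Adjoints of maps refer to this inner product.

Faraji and Baghali Khanian [2] recast this as a norm problem. Let $\Omega:\mathcal L(B)\to\mathcal L(D)$ be completely positive (CP), not necessarily trace preserving. Call $\sigma_{BE}$ *feasible for $\Omega$, with reference $E$,* if $\sigma_{BE}\ge0$ and $\mathrm{Tr}_E\,\sigma_{BE}=I_B/d_B$. Set

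$$
\upsilon_p(\Omega):=\sup_{E}\ \sup_{\sigma_{BE}\ \mathrm{feasible}}\big\|(\Omega\otimes\mathrm{id}_E)(\sigma_{BE})\big\|_p ,\qquad 1\le p\le\infty. \tag{1}
$$

This is finite, since every output is positive with trace $\mathrm{Tr}\,\Omega(I_B/d_B)$.

Let $\Phi_{AA'}$ be the normalized maximally entangled state. By the Choi correspondence, $\varphi_{CA'}=(\mathcal N\otimes\mathrm{id})(\Phi_{AA'})$ for a CP map $\mathcal N:\mathcal L(A)\to\mathcal L(C)$, which we say is *associated with* $\rho$. By the same correspondence, the states $(\mathrm{id}\otimes\Lambda)(\Phi_{AA'})$ are exactly the feasible ones. Hence

$$
\mathrm{EoP}_2(C:K)_\rho=-\log\upsilon_2(\mathcal N)^2. \tag{2}
$$

Without the marginal constraint, (1) is the maximal output norm of Amosov, Holevo and Werner [3], whose multiplicativity fails in general for each $p>1$ [4, 5]. The entanglement of purification is likewise nonadditive at Rényi orders below one [6] and at order one [7, 8]. At order two, additivity is known for particular families, including classical two-qubit states [6] and symmetric Werner states [9].

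The main theorem of [2] concerns CP maps $\mathcal N:\mathcal L(A)\to\mathcal L(C)$, with $d=\dim A$, such that

$$
\mathcal N^\dagger\circ\mathcal N=a\,\mathrm{id}_A+b\,\mathrm{Tr}[\cdot]\,I_d,\qquad a,b\ge0. \tag{3}
$$

It states that, for every $n\ge1$,

$$
\upsilon_2(\mathcal N^{\otimes n})=\upsilon_2(\mathcal N)^n=m^{n/2},\qquad m:=\max\Big\{a+\frac bd,\ \frac ad+b\Big\}. \tag{4}
$$

This is Proposition 33 of [2], and Theorems 14 and 32 there are the case of the transpose-depolarizing channel.

The only earlier proof we know is the one in [2]. For one copy, it purifies the input and derives a tradeoff between two purities from an inequality for swap operators. For $n$ copies it uses a second argument. The output purity is expanded into $2^n$ marginal purities and rewritten as a polynomial in $n+1$ swaps on two copies of the whole system. That polynomial is bounded by its operator absolute value, which is then computed and expanded again.

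Our result is that, under (3),

$$
\upsilon_2(\mathcal N\otimes\Omega)^2=m\,\upsilon_2(\Omega)^2\qquad\text{for every CP map }\Omega. \tag{5}
$$

Iterating (5) gives (4), including the one-copy value. We have not seen (5) stated before. Although stronger than (4), it is easier to prove, because the other factors enter only through the definition of $\upsilon_2(\Omega)$. The upper bound uses that definition three times, together with the fourth moments of a Gaussian vector in $\mathbb C^d$. It needs no purification, subset expansion, swap polynomial or operator absolute value.

Several ingredients come from earlier work. The closest argument is that of Fukuda and Holevo [10, Theorem 2] for the unconstrained 2-norm, which uses the analogues of our "keep" and "discard" bounds. Those two bounds alone give only $a+b$ in place of $m$. What we add is a third bound, obtained by observing that the marginal constraint survives projection of one factor onto any vector. Conditioning on one factor is a familiar device in additivity proofs; see [11] and, in the present setting, [6]. The averaging identity is the standard 2-design identity behind the uncertainty equality of Berta, Coles and Wehner [12]. The reduction to two purities, the final linear optimization and the two optimal inputs all appear in the one-copy argument of [2].

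Section II proves (5). Section III deduces (4) and applies it to specific channels and to the entanglement of purification. Section IV discusses the scope of the method.

## II. The Norm $\upsilon_2(\mathcal N\otimes\Omega)$

Throughout this section, $\mathcal N$ is a CP map satisfying (3), $\Omega:\mathcal L(B)\to\mathcal L(D)$ is any CP map, and $v:=\upsilon_2(\Omega)^2$.

### A. The norm in terms of two purities

For $X\in\mathcal L(A\otimes R)$ and $g\in A$, write $\langle g|X|g\rangle$ for the operator $(\langle g|\otimes I_R)\,X\,(|g\rangle\otimes I_R)$ on $R$.

**Lemma 1 (Two identities).** *Let $X\in\mathcal L(A\otimes R)$, and put $x=\|X\|_2^2$ and $y=\|\mathrm{Tr}_AX\|_2^2$. Let $g\in A$ have independent standard complex Gaussian coordinates. Then*

$$
\|(\mathcal N\otimes\mathrm{id}_R)(X)\|_2^2=ax+by,\qquad \mathbb E\,\big\|\langle g|X|g\rangle\big\|_2^2=x+y .
$$

*In particular, taking $R=\mathbb C$ and $X=I_d$ gives $\mathbb E\|g\|^4=d+d^2$.*

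*Proof.* By (3), the first norm squared equals $\langle X,\ aX+b\,I_d\otimes\mathrm{Tr}_AX\rangle=ax+by$.

Independence, phase invariance, $\mathbb E|g_i|^2=1$ and $\mathbb E|g_i|^4=2$ give $\mathbb E[g_i\bar g_j\bar g_kg_l]=\delta_{ik}\delta_{jl}+\delta_{ij}\delta_{kl}$. Write $X=\sum_{i,j}|i\rangle\langle j|\otimes X_{ij}$, so that $\langle g|X|g\rangle=\sum_{i,j}\bar g_ig_jX_{ij}$. Then

$$
\mathbb E\,\big\|\langle g|X|g\rangle\big\|_2^2=\sum_{i,j}\langle X_{ij},X_{ij}\rangle+\sum_{i,k}\langle X_{ii},X_{kk}\rangle=x+y.\qquad\blacksquare
$$

A state $\sigma_{ABE}$ is feasible for $\mathcal N\otimes\Omega$ when

$$
\mathrm{Tr}_E\,\sigma=\frac{I_A}{d}\otimes\frac{I_B}{d_B}. \tag{6}
$$

Given such a state, apply $\Omega$ alone and set

$$
X:=(\mathrm{id}_A\otimes\Omega\otimes\mathrm{id}_E)(\sigma),\qquad x:=\|X\|_2^2,\qquad y:=\|\mathrm{Tr}_AX\|_2^2 .
$$

By Lemma 1 with $R=DE$,

$$
\upsilon_2(\mathcal N\otimes\Omega)^2=\sup_{E,\sigma}\ (ax+by). \tag{7}
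$$

### B. Lower bound

**Proposition 2 (Product inputs).** $\upsilon_2(\mathcal N\otimes\Omega)^2\ge mv$.

*Proof.* Let $\tau_{BE}$ be feasible for $\Omega$, and put $w=\|(\Omega\otimes\mathrm{id}_E)(\tau)\|_2^2$. The input $\Phi_{AA'}\otimes\tau$, with reference $A'E$, has $(x,y)=(w,w/d)$. The input $(I_A/d)\otimes\tau$ has $(x,y)=(w/d,w)$. Both are feasible, so (7) is at least $mw$. Take the supremum over $E$ and $\tau$. $\blacksquare$

### C. Upper bound

**Lemma 3 (Keep, discard, project).** *For every state $\sigma$ satisfying (6),*

$$
x\le v,\qquad y\le v,\qquad x+y\le\Big(1+\frac1d\Big)v .
$$

*Proof.* *Keep $A$.* The state $\sigma$ is feasible for $\Omega$ with reference $AE$, and its output is $X$. Hence $x\le v$.

*Discard $A$.* The state $\mathrm{Tr}_A\sigma$ is feasible for $\Omega$ with reference $E$, and its output is $\mathrm{Tr}_AX$. Hence $y\le v$.

*Project $A$.* For nonzero $g\in A$, the operator $d\,\|g\|^{-2}\langle g|\sigma|g\rangle$ on $BE$ is positive, and by (6) its $B$-marginal is $I_B/d_B$. It is therefore feasible for $\Omega$, and its output is $d\,\|g\|^{-2}\langle g|X|g\rangle$. Hence

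$$
\big\|\langle g|X|g\rangle\big\|_2^2\le\frac{\|g\|^4}{d^2}\,v .
$$

Averaging over Gaussian $g$ with Lemma 1 gives $x+y\le(d+d^2)\,v/d^2$. $\blacksquare$

**Theorem 4 (Tensoring with an arbitrary map).** *If $\mathcal N$ is a CP map satisfying (3) and $\Omega$ is any CP map, then $\upsilon_2(\mathcal N\otimes\Omega)^2=m\,\upsilon_2(\Omega)^2$.*

*Proof.* Since $a,b\ge0$, Lemma 3 gives

$$
ax+by\ \le\ \min\{a,b\}\,(x+y)+|a-b|\,v\ \le\ \Big(\max\{a,b\}+\frac{\min\{a,b\}}d\Big)v\ =\ mv .
$$

Combine this with (7) and Proposition 2. $\blacksquare$

## III. Multiplicativity of $\upsilon_2$

### A. The general criterion

**Theorem 5 (Multiplicativity).** *Let $\mathcal N$ be a CP map satisfying (3). Then*

$$
\upsilon_2(\mathcal N)=\sqrt{\max\Big\{a+\frac bd,\ \frac ad+b\Big\}} .
$$

*Moreover, for every CP map $\Omega$ and every $n\ge1$,*

$$
\upsilon_2(\mathcal N\otimes\Omega)=\upsilon_2(\mathcal N)\,\upsilon_2(\Omega),\qquad \upsilon_2(\mathcal N^{\otimes n})=\upsilon_2(\mathcal N)^n .
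$$

*Proof.* The identity map on a one-dimensional system has $\upsilon_2=1$. Taking it as $\Omega$ in Theorem 4 gives $\upsilon_2(\mathcal N)^2=m$. The product formula is then Theorem 4 itself, and the last claim follows by induction with $\Omega=\mathcal N^{\otimes(n-1)}$. $\blacksquare$

This completes the proof of (4). The rest of the section gives applications.

### B. Channels satisfying the criterion

If $\mathcal N(Y)=\mathrm{Tr}_K(WYW^\dagger)$ with $W:A\to C\otimes K$, the corresponding complementary map is $\mathcal N^c(Y)=\mathrm{Tr}_C(WYW^\dagger)$. In [2], condition (3) is checked for two complementary channels from their explicit forms. The next lemma handles all complements at once.

**Lemma 6 (Complementation exchanges $a$ and $b$).** *If a CP map $\mathcal N$ satisfies (3) with constants $(a,b)$, then $\mathcal N^c$ satisfies (3) with constants $(b,a)$.*

*Proof.* Write $W|i\rangle=\sum_{r,s}(M_i)_{rs}|r\rangle_C|s\rangle_K$ and $e_{ij}=|i\rangle\langle j|$. Then $\mathcal N(e_{ij})=M_iM_j^\dagger$ and $\mathcal N^c(e_{ij})=(M_j^\dagger M_i)^T$. Condition (3) is equivalent to

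$$
\langle\mathcal N(e_{ij}),\mathcal N(e_{kl})\rangle=\mathrm{Tr}(M_jM_i^\dagger M_kM_l^\dagger)=a\,\delta_{ik}\delta_{jl}+b\,\delta_{ij}\delta_{kl}.
$$

By cyclicity of the trace, $\langle\mathcal N^c(e_{ij}),\mathcal N^c(e_{kl})\rangle=\mathrm{Tr}(M_jM_l^\dagger M_kM_i^\dagger)$. This is the expression above with $i$ and $l$ exchanged, so it equals $b\,\delta_{ik}\delta_{jl}+a\,\delta_{ij}\delta_{kl}$. $\blacksquare$

For $d\ge2$, let $P(Y)=\mathrm{Tr}(Y)\,I_d/d$ and $T(Y)=Y^T$. The transpose-depolarizing and depolarizing channels are

$$
\Gamma_t=tT+(1-t)P\quad\Big(-\tfrac1{d-1}\le t\le\tfrac1{d+1}\Big),\qquad
\Delta_{1-t}=t\,\mathrm{id}+(1-t)P\quad\Big(-\tfrac1{d^2-1}\le t\le1\Big).
$$

**Corollary 7 (Four channel families).** *For $d\ge2$ and $t$ in the respective range, every $\mathcal N\in\{\Gamma_t,\Gamma_t^c,\Delta_{1-t},\Delta_{1-t}^c\}$ satisfies (3). Theorem 5 therefore applies, with*

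$$
\upsilon_2(\mathcal N)^2=\max\Big\{\frac1d,\ t^2+\frac{1-t^2}{d^2}\Big\}.
$$

*Proof.* The maps $T$ and $P$ are self-adjoint, $T^2=\mathrm{id}$, and $P^2=TP=PT=P$. So both $\Gamma_t$ and $\Delta_{1-t}$ have $\mathcal N^\dagger\circ\mathcal N=t^2\,\mathrm{id}+(1-t^2)P$. Since $|t|\le1$, this is (3) with $a=t^2$ and $b=(1-t^2)/d$. Lemma 6 covers the complements, and $m$ is symmetric in $a$ and $b$. $\blacksquare$

**Remark 8 (General complements).** It is also shown in [2] that $\upsilon_p(\Omega)=\upsilon_p(\Omega^c)$ for every CP map $\Omega$ and $1\le p\le\infty$, in parallel with the unconstrained case [13, 14]. We do not use this fact, but recall its proof for completeness. Purify a feasible $\sigma_{BE}$ to $\sigma_{BEE'}$. Then $\sigma_{BE'}$ is also feasible. The operators $(\Omega\otimes\mathrm{id})(\sigma_{BE})$ and $(\Omega^c\otimes\mathrm{id})(\sigma_{BE'})$ are complementary marginals of one vector, so their $p$-norms agree. Thus $\upsilon_p(\Omega)\le\upsilon_p(\Omega^c)$, and symmetry gives equality. Since $(\Omega^c)^{\otimes n}$ is complementary to $\Omega^{\otimes n}$, multiplicativity under tensor powers passes from $\Omega$ to $\Omega^c$.

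### C. Additivity

**Corollary 9 (Additivity with an arbitrary state).** *Suppose that a map associated with $\rho_{CK}$ satisfies (3). Then $\mathrm{EoP}_2(C:K)_\rho=-\log m$, and for every state $\rho'_{C'K'}$,*

$$
\mathrm{EoP}_2(CC':KK')_{\rho\otimes\rho'}=\mathrm{EoP}_2(C:K)_\rho+\mathrm{EoP}_2(C':K')_{\rho'} .
$$

*Proof.* If $\mathcal N$ is associated with $\rho$ and $\Omega$ with $\rho'$, the product purification shows that $\mathcal N\otimes\Omega$ is associated with $\rho\otimes\rho'$. Apply (2) and Theorem 5. $\blacksquare$

For example, the hypothesis holds for $\rho_{CK}=WW^\dagger/d$, where $W$ is a Stinespring isometry of any channel in Corollary 7.

## IV. Discussion and Open Problems

When $\Omega$ is the identity on a one-dimensional system, the third inequality of Lemma 3 reads $\mathrm{Tr}\,\sigma_{AE}^2+\mathrm{Tr}\,\sigma_E^2\le1+1/d$. This is the one-copy purity tradeoff of [2, Corollary 13]. Proving it by projection shows that it persists, scaled by $\upsilon_2(\Omega)^2$, in the presence of any second CP map. That is why tensor powers need no separate argument.

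The three operations of Lemma 3 produce feasible inputs whichever norm is being optimized. The identities of Lemma 1, however, are specific to $p=2$, and we do not know whether the channels of Corollary 7 satisfy $\upsilon_p(\mathcal N\otimes\Omega)=\upsilon_p(\mathcal N)\,\upsilon_p(\Omega)$ for all $p>1$ and all CP maps $\Omega$. Nor do we address the question raised in [2] about $(\Gamma_t^c)^\dagger$, the map that governs the entanglement of purification of Werner states. At $p=2$, its symmetric endpoint is settled in [9].
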